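\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}

\title{An Equal-Radius Proof of Convergence\\ for the Extended Weber Location Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Weber location problem minimizes a weighted sum of $q$-th powers of Euclidean distances, $1\leqs q<2$. Lai, Wu, Fang and Chen proved that the Weiszfeld algorithm, completed by a descent step at the data points, converges to the minimum point from every start. The difficulty is to exclude accumulation at a non-optimal data point, where one weight of the iteration is unbounded. In this paper, we exclude it by a short direct argument. We compare the Weiszfeld update with a point that is exactly as far from the accumulation point as the current iterate is, so that the unbounded weight is multiplied by zero. It follows that a single step taken near any non-optimal point lands below the cost of that point, and convergence is then immediate. The argument is the same for all $1\leqs q<2$ and for singular and nonsingular accumulation points. It uses no continuity of the iteration map, no repulsion estimate and no Fej\'er monotonicity. We also recover the rate of convergence at a singular minimum in a few lines.
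\end{abstract}

\section{Introduction}
\label{sec:intro}
Given a set $X=\{\bx_1,\dots,\bx_m\}\subset\R^d$ of distinct data points with multiplicities $\xi_i>0$, the extended Weber location problem \cite{cooper,aftab,lai} is to find
\begin{equation}
\label{eqn:cost}
\bM=\operatorname*{arg\,min}_{\by\in\R^d} C_q(\by),\qquad C_q(\by)\triangleq\sum_{i=1}^m\xi_i\|\by-\bx_i\|^q,\qquad 1\leqs q<2.
\end{equation}
The cost $C_q$ is convex and continuous, and its sublevel sets are bounded. It is strictly convex if $q>1$, and also if $q=1$ and the data are not collinear, because the distance to a point is strictly convex along any line that misses the point. Lai et al.\ \cite{lai} assume non-collinear data. We assume only that $\bM$ is unique, and Supplementary~\ref{sec:nonunique} removes this assumption as well.

\subsection{The Singularity Problem}
The Weiszfeld algorithm \cite{weiszfeld,cooper} replaces a point $\by\notin X$ by a weighted mean of the data:
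\begin{equation}
\label{eqn:T1}
\bT_1(\by)\triangleq\frac{\sum_{i=1}^m w_i(\by)\,\bx_i}{\sum_{i=1}^m w_i(\by)},\qquad w_i(\by)\triangleq\xi_i\|\by-\bx_i\|^{q-2}.
\end{equation}
The weight $w_k(\by)$ is undefined at $\bx_k$ and unbounded near it. This causes two problems: an iterate may \emph{hit} a data point, and the iterates may \emph{accumulate} at one. The $q$-th Power Weiszfeld Algorithm without Singularity ($q$PWAWS) of \cite{lai} handles a hit by an optimality test and a descent step. The main theorem of that paper \cite[Theorem 11]{lai} states that, from any initial point, $q$PWAWS either reaches $\bM$ and stops or converges to $\bM$.

\subsection{The Difficulty of the Convergence Proof}
Accumulation is the harder problem. The usual argument for a descent method shows that accumulation points are fixed points of the iteration map. Here that is not enough, since the continuous extension of $\bT_1$ fixes every data point, optimal or not. The earlier proofs therefore treat a singular accumulation point $\bx_k$ separately. They study the quotient
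\begin{equation}
\label{eqn:quotient}
\frac{\bT_1(\by)-\bx_k}{\|\by-\bx_k\|}\qquad\text{as }\by\to\bx_k,
\end{equation}
relate it to the optimality condition at $\bx_k$, and add a global argument about the path of the iterates.

\subsection{Our Results}
We follow the cost of the next iterate instead of its position. This gives three results.
\begin{enumerate}
\item If $\bu$ is not a minimum point, then a Weiszfeld step from any nearby point has cost strictly less than $C_q(\bu)$, whether or not $\bu$ is a data point (Lemma~\ref{lem:undercut}).
\item A descent sequence never goes below the cost of one of its accumulation points. Hence the full convergence theorem of \cite{lai} follows, for all $1\leqs q<2$ together (Theorem~\ref{thm:conv}).
\item The rate of convergence for $\bM\in X$ \cite[Theorem 13]{lai} follows from one identity (Theorem~\ref{thm:rate}).
\end{enumerate}
The whole convergence proof, including the stopping tests and the steps at data points, is in Supplementary~\ref{proof:compare}--\ref{proof:conv}. It invokes no result from the literature on the Weiszfeld algorithm.

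\section{Related Works on the Convergence of the Weiszfeld Algorithms}
\label{sec:related}
We review two established routes to convergence, and then the classical tools that we borrow.

\subsection{Proofs by Repulsion}
For $q=1$, Kuhn \cite{kuhn} shows that the norm of \eqref{eqn:quotient} tends to a limit greater than $1$ when $\bx_k\ne\bM$. Iterates that enter a small ball around $\bx_k$ must then leave it, and a contradiction is drawn from the iterates at the exit times. Mordukhovich and Nam \cite{mn} give an exposition of this proof. Lai et al.\ \cite{lai} take the same route for $1<q<2$. They extend $\bT_1$ continuously to $X$, list its fixed points and prove a repulsion lemma. A non-optimal accumulation point would then produce a fixed point on every small sphere around it, although there are only finitely many.

\subsection{Proofs by Fej\'er Monotonicity}
The simplest earlier proof known to us is that of Beck and Sabach \cite{bs}, for $q=1$. It starts from
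\begin{equation}
\label{eqn:fejer}
C_1(\bT_1(\by))-C_1(\bz)\leqs\frac12\Big(\sum_{i=1}^m w_i(\by)\Big)\big(\|\by-\bz\|^2-\|\bT_1(\by)-\bz\|^2\big).
\end{equation}
The distance to an accumulation point is thus non-increasing, so the iterates converge. The limit is then identified in two cases. Outside $X$, it is a fixed point by continuity. At $\bx_k$, the quotient \eqref{eqn:quotient} has norm at most $1$ along the iterates, and passing to the limit gives the optimality condition. Nguyen \cite{nguyen} carries this proof over to constrained problems in Hilbert spaces.

\subsection{Quadratic Majorization}
It is classical that $\bT_1(\by)$ minimizes a quadratic upper bound of the cost \cite{kuhn,ve}. For $q=1$, the exact error of this bound appears in Kuhn's proof of descent, where it is evaluated at $\bT_1(\by)$ (see \cite[Proposition 3.1]{mn}). Our Lemma~\ref{lem:compare} uses the same expression at a free point. Testing a majorant on the segment towards a minimum point is standard in the analysis of first-order methods \cite{nesterov,mairal}, and our final accumulation point argument is of the familiar kind in \cite{zangwill,polak}. What is new, to our knowledge, is the choice of the test point that cancels the singular term, and the resulting Lemma~\ref{lem:undercut}.

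\section{Convergence of the $q$-th Power Weiszfeld Algorithm without Singularity}
\label{sec:main}
After recalling the algorithm, we proceed in $4$ steps:
\begin{enumerate}
\item The cost of a Weiszfeld update is compared with the cost of an arbitrary point.
\item The algorithm is checked to stop at the minimum and to descend elsewhere.
\item The comparison point is chosen at equal radius, which proves convergence.
\item The rate at a singular minimum is computed.
\end{enumerate}

\subsection{Update Formulas}
For any $\by\in\R^d$, let
\begin{equation}
\label{eqn:Wg}
W(\by)\triangleq\sum_{\bx_i\ne\by}w_i(\by),\qquad \bg(\by)\triangleq q\sum_{\bx_i\ne\by}w_i(\by)(\by-\bx_i).
\end{equation}
Outside $X$, $\bg$ is the gradient of $C_q$. At $\bx_k$, it is the de-singularity subgradient $\nabla D_q(\bx_k)$ of \cite{lai}. Given the iterate $\by=\by_{(p)}$, write $\bg=\bg(\by)$ and $W=W(\by)$. Then $q$PWAWS either stops or moves to $\by_{(p+1)}=\by-\lambda\bg$, as follows.
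\begin{itemize}
\item[(a)] If $\by\notin X$, it stops when $\bg=\mathbf{0}$, that is, when $\bT_1(\by)=\by$. Otherwise $\lambda=1/(qW)$, that is, $\by_{(p+1)}=\bT_1(\by)$.
\item[(b)] If $\by=\bx_k$ and $q>1$, it stops when $\bg=\mathbf{0}$. Otherwise $\lambda$ is the first of $\lambda_0,\rho\lambda_0,\rho^2\lambda_0,\dots$ that strictly lowers the cost. Here $0<\rho<1$, and the value of $\lambda_0>0$ is immaterial for us.
\item[(c)] If $\by=\bx_k$ and $q=1$, it stops when $\|\bg\|\leqs\xi_k$. Otherwise $\lambda=(1-\xi_k/\|\bg\|)/W$. This is the step of Vardi and Zhang \cite{vz}.
\end{itemize}
As in \cite[Theorem 11]{lai}, we study the exact iteration, with no numerical tolerance.

\subsection{Comparison Inequality without Coincidence}
\begin{lemma}
\label{lem:compare}
For all $\by\notin X$ and $\bz\in\R^d$,
\begin{equation}
\label{eqn:compare}
C_q(\bT_1(\by))\leqs C_q(\bz)+\frac q2\sum_{i=1}^m w_i(\by)\big(\|\bz-\bx_i\|-\|\by-\bx_i\|\big)^2.
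\end{equation}
\end{lemma}
Supplementary~\ref{proof:compare} derives this from two tangent line inequalities. The $i$-th error term vanishes on the entire sphere through $\by$ centered at $\bx_i$, however large the weight $w_i(\by)$ is.

\subsection{Characterization of Minimum and Descent}
\begin{lemma}
\label{lem:descent}
The algorithm stops at $\by_{(p)}$ if and only if $\by_{(p)}$ is a minimum point. Otherwise $\by_{(p+1)}$ is well defined and $C_q(\by_{(p+1)})<C_q(\by_{(p)})$.
\end{lemma}
These facts are known \cite{kuhn,vz,lai}. Supplementary~\ref{proof:descent} proves them for (a), (b) and (c) in one computation.

\subsection{A Short Proof of Convergence}
Let $\by$ be at a small distance $s$ from a non-optimal point $\bu$. We apply \eqref{eqn:compare} to the point $\bz$ at \emph{the same distance} $s$ from $\bu$, in the direction of $\bM$. By convexity, $C_q(\bz)$ is below $C_q(\bu)$ by at least a fixed multiple of $s$. If $\bu$ is a data point, its error term is zero. All the other error terms are $O(s^2)$.

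\begin{lemma}[Equal-Radius Comparison]
\label{lem:undercut}
If $\bu\in\R^d$ is not a minimum point, then there exists $\delta>0$ such that
\begin{equation}
\label{eqn:undercut}
C_q(\bT_1(\by))<C_q(\bu)\qquad\text{for all }\by\notin X\text{ with }0<\|\by-\bu\|<\delta.
\end{equation}
\end{lemma}
Supplementary~\ref{proof:undercut} gives the proof with its constants. By Lemma~\ref{lem:descent}, the iterates stay strictly above the cost of each accumulation point, so \eqref{eqn:undercut} rules out every non-optimal one.

\begin{theorem}[Convergence Theorem]
\label{thm:conv}
Let $1\leqs q<2$, and run $q$PWAWS from an arbitrary $\by_{(0)}\in\R^d$. If an iterate equals $\bM$, the algorithm detects this and stops there. Otherwise it generates an infinite sequence with strictly decreasing cost, and $\by_{(p)}\to\bM$.
\end{theorem}
See Supplementary~\ref{proof:conv} for the proof.

\medskip
\noindent\textbf{Notes}: 1. The steps in (b) and (c) enter only through the fact that they lower the cost. Any other rule that strictly lowers the cost at a non-optimal data point gives the same theorem.

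2. For $\bu=\bx_k$, estimating the $k$-th error term by the triangle inequality, like the others, would give the bound $2q\xi_ks^q$. This is small enough when $q>1$, but for $q=1$ it has the same order as the gain. The exact cancellation is what allows one argument for both cases.

\subsection{Rate of Convergence}
The next statement contains \cite[Theorem 13]{lai} and makes the order of superlinear convergence explicit. The case $q=1$ is classical \cite{katz,ostresh}.
\begin{theorem}
\label{thm:rate}
Suppose that $\bM=\bx_k$ and that no iterate equals $\bM$. Put $e_p\triangleq\|\by_{(p)}-\bx_k\|$. If $q=1$, then $e_{p+1}/e_p\to\|\bg(\bx_k)\|/\xi_k\leqs1$. If $1<q<2$, then $e_{p+1}=O(e_p^{3-q})$, and in particular $e_{p+1}/e_p\to0$.
\end{theorem}
See Supplementary~\ref{proof:rate} for the proof.

\section{Comparison with the Earlier Proofs}
All the proofs in Section~\ref{sec:related} use quadratic majorization, strict descent and the Bolzano--Weierstrass theorem, and so does ours. Table~\ref{tab:compare} lists what each needs in addition. Lemma~\ref{lem:compare} takes no more work than \eqref{eqn:fejer}. From there, the Fej\'er route has three further stages: convergence of the sequence, the nonsingular limit and the singular limit. We replace them with one substitution into \eqref{eqn:compare}, and we cover every $1\leqs q<2$.

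\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\toprule
Ingredient & Repulsion \cite{kuhn,mn,lai} & Fej\'er \cite{bs,nguyen} & This paper\\
\midrule
Comparison inequality with a free point & no & yes & yes\\
Continuity of $\bT_1$ and passage to a fixed point & yes & yes & no\\
Separate argument for a singular limit & yes & yes & no\\
Analysis of the quotient \eqref{eqn:quotient} & yes & yes & no\\
First-order optimality condition at the limit & yes & yes & no\\
Exit times from a ball & yes & no & no\\
Monotonicity of distances & no & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients used to pass from strict descent to $\by_{(p)}\to\bM$.}
\label{tab:compare}
\end{table}

\section{Conclusions and Future Works}
The Weiszfeld iterates may need many steps to leave a neighborhood of a non-optimal data point, but they need only one step to pass below its cost. This fact and strict descent prove the convergence of $q$PWAWS from every initial point.

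Our argument uses that at most one weight is unbounded near any given point. For $\ell_p$ distances with $p<2$ \cite{lai2}, several weights can blow up at different speeds, and the proof does not apply as it stands. It would be interesting to find a comparison point for that setting.

\appendix
\section*{Supplementary Material}

\section{Additional Content}
\subsection{Non-unique Minimum Points}
\label{sec:nonunique}
This subsection is not needed for Theorem~\ref{thm:conv}. If $q=1$ and the data are collinear, there may be several minimum points. Lemmas~\ref{lem:compare}--\ref{lem:undercut} do not use uniqueness. Thus the algorithm either stops at a minimum point or, by the argument of Supplementary~\ref{proof:conv}, has an accumulation point $\bu$ that is a minimum point.

In the latter case, we finish as in \cite{bs}. The quadratic $Q$ of Supplementary~\ref{proof:compare} satisfies
\[
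Q(\bT_1(\by))=Q(\bz)-\frac q2W(\by)\|\bT_1(\by)-\bz\|^2 .
\]
Combining this with \eqref{eqn:sandwich} and $\big|\|\bz-\bx_i\|-\|\by-\bx_i\|\big|\leqs\|\by-\bz\|$ gives \eqref{eqn:fejer}. Taking $\bz=\bu$ shows that $\|\by_{(p)}-\bu\|$ is eventually non-increasing. It has a subsequence tending to $0$, so $\by_{(p)}\to\bu$.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:compare}}
\label{proof:compare}
\begin{proof}
For $a>0$ and $b\geqs0$,
\begin{equation}
\label{eqn:scalar}
b^q\;\leqs\;a^q+\frac q2a^{q-2}(b^2-a^2)\;\leqs\;b^q+\frac q2a^{q-2}(b-a)^2 .
\end{equation}
The left inequality says that the concave function $t^{q/2}$ lies below its tangent at $a^2$. The right one rearranges to $a^q+qa^{q-1}(b-a)\leqs b^q$, which says that the convex function $t^q$ lies above its tangent at $a$.

Let $Q(\bz)\triangleq C_q(\by)+\frac q2\sum_i w_i(\by)\big(\|\bz-\bx_i\|^2-\|\by-\bx_i\|^2\big)$. Put $a=\|\by-\bx_i\|$ and $b=\|\bz-\bx_i\|$ in \eqref{eqn:scalar}, multiply by $\xi_i$ and sum. For every $\bz$, this gives
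\begin{equation}
\label{eqn:sandwich}
C_q(\bz)\;\leqs\;Q(\bz)\;\leqs\;C_q(\bz)+\frac q2\sum_{i=1}^m w_i(\by)\big(\|\bz-\bx_i\|-\|\by-\bx_i\|\big)^2 .
\end{equation}
The weighted mean $\bT_1(\by)$ minimizes $Q$. Hence $C_q(\bT_1(\by))\leqs Q(\bT_1(\by))\leqs Q(\bz)$, and \eqref{eqn:compare} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}
\label{proof:descent}
\begin{proof}
Write $\by=\by_{(p)}$. Let $\mu=\xi_k$ if $\by=\bx_k$, and $\mu=0$ if $\by\notin X$. For all $\bh\in\R^d$,
\begin{equation}
\label{eqn:local}
0\;\leqs\;C_q(\by+\bh)-\mu\|\bh\|^q-C_q(\by)-\bg^\top\bh\;\leqs\;\frac q2W\|\bh\|^2 .
\end{equation}
Indeed, $C_q(\by+\bh)-\mu\|\bh\|^q=\sum_{\bx_i\ne\by}\xi_i\|\by+\bh-\bx_i\|^q$ is convex in $\bh$, with value $C_q(\by)$ and gradient $\bg$ at $\bh=\mathbf{0}$. This gives the lower bound. For the upper bound, apply the left inequality of \eqref{eqn:scalar} to each summand, with $a=\|\by-\bx_i\|$ and $b^2-a^2=2(\by-\bx_i)^\top\bh+\|\bh\|^2$.

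If the algorithm stops, then $\bg^\top\bh+\mu\|\bh\|^q\geqs0$ for all $\bh$, so $\by$ is a minimum point by the lower bound. If it does not stop, then $\bg\ne\mathbf{0}$, and for $\lambda>0$ the upper bound gives
\[
C_q(\by)-C_q(\by-\lambda\bg)\;\geqs\;\lambda\|\bg\|^2\Big[1-\frac q2W\lambda-\mu\lambda^{q-1}\|\bg\|^{q-2}\Big].
\]
In case (a), the bracket equals $\frac12$. In case (b), it tends to $1$ as $\lambda\to0$, so the search for $\lambda$ ends. In case (c), it equals $\frac12(1-\xi_k/\|\bg\|)>0$. In each case the cost strictly decreases, and in particular $\by$ is not a minimum point.
\end{proof}

\subsection{Proof of Lemma \ref{lem:undercut}}
\label{proof:undercut}
\begin{proof}
Let $\bM$ be a minimum point, $R\triangleq\|\bM-\bu\|$ and $\gamma\triangleq(C_q(\bu)-C_q(\bM))/R>0$. The weights $w_i$ with $\bx_i\ne\bu$ are continuous at $\bu$. Hence there are $K>0$ and $0<r\leqs R$ such that $\frac q2\sum_{\bx_i\ne\bu}w_i(\by)\leqs K$ whenever $\|\by-\bu\|<r$. Set $\delta\triangleq\min\{r,\gamma/(4K)\}$.

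Given $\by\notin X$ with $s\triangleq\|\by-\bu\|\in(0,\delta)$, apply \eqref{eqn:compare} to
\[
\bz\triangleq\bu+\frac sR(\bM-\bu).
\]
Convexity gives $C_q(\bz)\leqs C_q(\bu)-\gamma s$. Since $\|\bz-\bu\|=\|\by-\bu\|$, an error term with $\bx_i=\bu$ is zero. In every other term, $\big|\|\bz-\bx_i\|-\|\by-\bx_i\|\big|\leqs\|\bz-\by\|\leqs2s$. Therefore
\[
C_q(\bT_1(\by))\leqs C_q(\bu)-\gamma s+4Ks^2<C_q(\bu).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\label{proof:conv}
\begin{proof}
By Lemma~\ref{lem:descent}, the algorithm stops exactly when it reaches $\bM$. If it never does, the costs strictly decrease. The iterates are then bounded and pairwise distinct, so only finitely many of them lie in $X$.

Let $\bu$ be an accumulation point. By continuity of $C_q$, the costs decrease to $C_q(\bu)$. Thus $C_q(\by_{(p)})>C_q(\bu)$, and in particular $\by_{(p)}\ne\bu$, for every $p$. If $\bu\ne\bM$, take $\delta$ from Lemma~\ref{lem:undercut} and an iterate $\by_{(p)}\notin X$ with $\|\by_{(p)}-\bu\|<\delta$. Then $C_q(\by_{(p+1)})<C_q(\bu)$, a contradiction. So $\bM$ is the only accumulation point of a bounded sequence, and $\by_{(p)}\to\bM$.
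\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\label{proof:rate}
\begin{proof}
The function $\bN(\by)\triangleq\sum_{i\ne k}w_i(\by)(\bx_i-\bx_k)$ is smooth near $\bx_k$, and $\bN(\bx_k)=-\bg(\bx_k)/q$. By Theorem~\ref{thm:conv}, $e_p\to0$, and so $\by_{(p)}\notin X$ for large $p$. For such $p$, \eqref{eqn:T1} gives
\[
e_{p+1}=\frac{\|\bN(\by_{(p)})\|}{\xi_ke_p^{q-2}+\sum_{i\ne k}w_i(\by_{(p)})}=\frac{\|\bN(\by_{(p)})\|}{\xi_k+o(1)}\;e_p^{2-q}.
\]
If $q=1$, then $e_{p+1}/e_p\to\|\bg(\bx_k)\|/\xi_k$, which is at most $1$ by Lemma~\ref{lem:descent}. If $q>1$, the same lemma gives $\bg(\bx_k)=\mathbf{0}$. Hence $\|\bN(\by_{(p)})\|=O(e_p)$ and $e_{p+1}=O(e_p^{3-q})$.
\end{proof}

\end{document}
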